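# Pruning Every β-Dominated Node Costs at Most 4β for One Agent and Almost Everything for Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate dynamic programming for DEC-POMDPs discards policy nodes that are dominated up to a tolerance β. One would like the result to have two properties: no surviving node is still β-dominated, and little value is lost. Existing analyses charge for every round of pruning, which leaves open whether a better procedure could achieve both. In this paper, we settle that question. For one agent, two passes of linear programs leave no β-dominated node and lose at most 4β, whatever the number of nodes or states. For two agents, no bound that vanishes with β exists. Given any β and ε, we construct a DEC-POMDP in which every deterministic joint-policy graph free of β-dominated nodes earns at most an ε fraction of the optimal value. This holds however the graph is computed. The one-sidedness of dominance is essential: $n$ agents can always be rid of all near-duplicate nodes at a loss of at most $(3n-2)\beta$.

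## 1. INTRODUCTION

Dynamic programming for decentralized partially observable Markov decision processes (DEC-POMDPs) alternates between generating policy nodes and pruning them [2, 11]. Removing a node of one agent can cause a node of another to become dominated, so pruning is repeated until nothing changes. With exact dominance this loses no value, but it often leaves too many nodes.

A natural remedy is to remove nodes that are dominated up to a tolerance β. The β-**PI** framework of Dibangoye, Mouaddib and Chaib-draa [7] iterates such a test until no more can be removed, and it makes two claims about the outcome. First, nothing that survives is β-dominated. Second, a backup loses at most β at every distribution over histories.

Errors can add up over successive removals, and other analyses account for this [1, 3, 14]. Accumulation, however, might be the fault of a particular procedure. A better one could choose the order of removals, restore nodes it had discarded, or search over all subsets. We therefore ask a question that does not depend on the procedure.

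*Is there always a family of nodes that contains no β-dominated node and loses only $O(\beta)$?*

In this paper, we show that the answer is yes for one agent and no for two. Table 1 summarizes the results.

| Requirement on the survivors | One agent | $n\ge 2$ agents |
|---|---|---|
| No two are within β of each other | at most β (classical) | at most $(3n-2)\beta$ (Theorem 2) |
| None is β-dominated | between 2β and 4β (Theorem 1) | almost the whole value (Theorem 3) |

Table 1: Worst-case loss of the best family that meets each requirement.

Our main result is the lower right entry. It holds for every β > 0, even when only domination by a single node is forbidden and only one known distribution over histories matters. Thus no change to the pruning procedure can make both claims of [7] true for teams, even with β replaced in the error bound by any other function of β that tends to zero.

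## 2. BACKGROUND AND RELATED WORK

We first fix notation and define the pruning criteria, and then discuss what is known about them.

### 2.1 The DEC-POMDP Model

An $n$-agent DEC-POMDP has a finite state set $S$ and finite action and observation sets for each agent. A joint action yields a common reward in $[0,1]$, a random next state, and one private observation per agent. Rewards are discounted by $\gamma\in(0,1)$.

As in [7], policies are deterministic policy graphs. Each node is labelled with an action and has one successor per observation. We write $v(s,x)$ for the value of the joint node $x=(x^1,\dots,x^n)$ at state $s$. A *family* is a product $X=X^1\times\dots\times X^n$ of finite nonempty node sets. In a *one-step problem*, the nodes are simply actions and $v$ is the reward.

#### 2.1.1 Value and Loss

A *distribution over histories* μ is a finitely supported joint law of a state $s$ and private histories $h^1,\dots,h^n$. The value of a family at μ is

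$$\mathrm{val}(X,\mu)=\max_{f^1,\dots,f^n}\ \mathbb E_\mu\, v\big(s,f^1(h^1),\dots,f^n(h^n)\big),$$

where $f^i$ maps the histories of agent $i$ to $X^i$. The *loss* of a subfamily $Y\subseteq X$ is $\sup_\mu[\mathrm{val}(X,\mu)-\mathrm{val}(Y,\mu)]$.

#### 2.1.2 Pruning Criteria

A *test* for agent $i$ consists of a state and one node for each other agent. The tests available in a family $Y$ form the set $T^i(Y)=S\times\prod_{j\ne i}Y^j$. A node $x$ of agent $i$ is *β-dominated on $T$* by a distribution $p$ over that agent's nodes if

$$v(s,x,z)\le \sum_y p(y)\,v(s,y,z)+\beta\qquad\text{for all }(s,z)\in T.$$

We use three conditions on a family $Y$, each weaker than the one before. Each is required for every agent $i$, with dominance taken on $T^i(Y)$.

- $Y$ is **β-reduced** if no $y\in Y^i$ is β-dominated by a distribution on $Y^i\setminus\{y\}$.
- $Y$ is **pairwise β-reduced** if no $y\in Y^i$ is β-dominated by another single node of $Y^i$.
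- $Y$ is **β-separated** if no two distinct nodes of $Y^i$ have values within β of each other on every test.

Iterated elimination of β-dominated nodes stops exactly when the family is β-reduced.

### 2.2 Related Work

Pruning with a tolerance is standard for POMDPs; see, for example, Feng and Hansen [10]. Admitting a vector only if it improves on those already admitted by more than β loses at most β. However, an admitted vector may be β-dominated once later ones have been added.

Amato, Carlin and Zilberstein [1] and Kumar and Zilberstein [14] developed approximate pruning for several agents, with error bounds that add up the tolerances spent. Cheng and Wellman [3] studied iterated approximate dominance in normal-form games. They observed that it depends on the order of elimination, and proposed heuristics for choosing an order. Later error-bounded DEC-POMDP algorithms control the error in states and action selection instead [6]. To our knowledge, none of this work determines how much the *best* β-reduced family loses.

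The closest positive result is from graph theory. Chvátal and Lovász [4] proved that every digraph has an independent set that each vertex reaches in at most two steps. For one agent, this gives a *pairwise* β-reduced set with loss at most 2β. Theorem 1 extends it to domination by mixtures, which is the test that pruning algorithms use. Our forward and backward passes follow the usual proof of their theorem and the majority-colouring argument of Kreutzer et al. [13].

Our lower bound uses two standard probabilistic tools: Erdős's deletion method for graphs of large girth [9], and the union bound showing that small sets in random regular graphs span few edges [12].

## 3. ERROR-BOUNDED PRUNING ALGORITHMS

Removing β-dominated nodes one at a time is unsafe even for one agent and one state. Nodes with values $0,\beta,2\beta,\dots$ can be removed from the top down until only the worst remains. This section gives two procedures that avoid such accumulation.

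### 3.1 The Two-Pass Operator

Fix an agent and a finite set $T$ of tests. For node sets $A\subseteq B$ and a node $x\in B$, define

$$\mathrm{share}(x,A,B)=\max\{\,p(A):\ p\text{ is a distribution on }B\text{ that β-dominates }x\text{ on }T\,\}.$$

This is a linear program, and the point mass at $x$ is feasible. Algorithm 1 discards a node as soon as half of a dominating mixture can be placed on nodes already kept.

**Algorithm 1** Two-Pass Pruning

```
1: procedure TWO-PASS(Z, T)          (Z is listed in any order)
2:     K ← ∅;  W ← ∅
3:     for x ∈ Z, from first to last do
4:         if share(x, K, Z) < 1/2 then add x to K
5:     for x ∈ K, from last to first do
6:         if share(x, W, K) < 1/2 then add x to W
7:     return W
```

### 3.2 Theoretical Analysis

We begin with the standard link between dominance and value.

**LEMMA 1.** *Suppose every node of $X^i$ is α-dominated on $T^i(X)$ by a distribution on $Y^i\subseteq X^i$. Then replacing $X^i$ by $Y^i$ loses at most α.*

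PROOF. Fix μ and optimal maps $f^1,\dots,f^n$. For each history $h^i$, replace $f^i(h^i)$ by a node drawn from its dominating distribution. The expected value falls by at most α, so some outcome of the draws loses at most α. □

**THEOREM 1.** *Using at most $2|Z|$ linear programs, TWO-PASS returns a nonempty set $W\subseteq Z$ such that, on $T$:*

*(a) no $y\in W$ is β-dominated by a distribution on $W\setminus\{y\}$;*

*(b) every $x\in Z$ is 4β-dominated by a distribution on $W$.*

*In particular, every one-agent family has a β-reduced subfamily with loss at most 4β. The constant 4 cannot be replaced by one smaller than 2.*

PROOF. Each pass keeps the first node it examines, so $W$ is nonempty.

For (a), suppose a distribution $p$ on $W\setminus\{y\}$ β-dominates $y\in W$. The nodes of $W$ that precede $y$ were in $K$ when the first pass accepted $y$. Since $p$ is a distribution on $Z$, their mass under $p$ is less than $1/2$. The nodes of $W$ that follow $y$ were in $W$ when the second pass accepted $y$. Since $p$ is a distribution on $K$, their mass is also less than $1/2$. The two masses sum to 1, a contradiction.

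For (b), fix a distribution ζ on $T$. For a node set $A$, let $m_A$ be the largest ζ-expected value of a node in $A$. Every node of $Z\setminus K$ is β-dominated by a distribution on $Z$ with at least half its mass on $K$. Hence

$$m_Z\le\beta+\tfrac12 m_K+\tfrac12 m_Z,$$

and this also holds when $m_Z$ is attained in $K$. Thus $m_Z\le m_K+2\beta$. The same argument for the second pass gives $m_K\le m_W+2\beta$. Since $m_Z\le m_W+4\beta$ for every ζ, the minimax theorem gives (b). Lemma 1 then bounds the loss.

For the lower bound, take three states and nodes with value vectors $(2\beta,\beta,0)$, $(0,2\beta,\beta)$ and $(\beta,0,2\beta)$. In each pair, one node β-dominates the other. A β-reduced set is therefore a single node, which loses 2β at some state. □

Running TWO-PASS once per agent gives a sound backup for teams. Let $V^*(\mu)$ denote the optimal value at μ over all joint policies.

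**COROLLARY 1.** *Start from any family $X_0$. Obtain $X_{\tau+1}$ from $X_\tau$ by an exhaustive backup, followed by one call to TWO-PASS for each agent in turn, on its current tests. Then, for every μ,*

$$V^*(\mu)-\mathrm{val}(X_\tau,\mu)\le\frac{4n\beta+\gamma^\tau}{1-\gamma}.$$

PROOF. Let $e_\tau$ be the supremum of the left side, so $e_0\le1/(1-\gamma)$. For a joint decision rule $d$, let $R(\mu,d)$ be its expected reward and $\mu^d$ the next distribution over histories. The exhaustive backup has value $\max_d\{R(\mu,d)+\gamma\,\mathrm{val}(X_\tau,\mu^d)\}$, while $V^*(\mu)=\max_d\{R(\mu,d)+\gamma V^*(\mu^d)\}$ [5]. By Theorem 1 and Lemma 1, $e_{\tau+1}\le\gamma e_\tau+4n\beta$. The bound follows by induction. □

For $n=1$, the pruned families are β-reduced. For $n\ge2$ they need not be, because a node may owe its survival to a teammate's node that is removed afterwards. Section 4 shows that this defect cannot be repaired.

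### 3.3 Removing Near-Duplicates

Teams can meet the weaker requirement of β-separation, by growing the family instead of shrinking it. For a joint node $x$, write $Y+x=\prod_i(Y^i\cup\{x^i\})$. Start with $Y$ equal to a single joint node. While some $x\in X\setminus Y$ makes $Y+x$ β-separated, replace $Y$ by $Y+x$.

**THEOREM 2.** *The resulting family $Y$ is β-separated, and there are maps $\phi^i:X^i\to Y^i$ with*

$$|v(s,x)-v(s,\phi(x))|\le(3n-2)\beta\qquad\text{for all }s\in S,\ x\in X,$$

*where φ acts coordinatewise. Hence $Y$ loses at most $(3n-2)\beta$.*

PROOF. Enlarging a family only adds tests, so separated pairs stay separated. At termination we therefore have the following property.

(∗) For each $x\in X\setminus Y$, there are an agent $i$ with $x^i\notin Y^i$ and a node $y\in Y^i$ whose values are within β of those of $x^i$ on $T^i(Y+x)$.

Let $\phi^i$ be the identity on $Y^i$. For $x^i\notin Y^i$, apply (∗) to a joint node whose only coordinate outside $Y$ is $x^i$. This gives a node $\phi^i(x^i)\in Y^i$ within β of $x^i$ on $T^i(Y)$.

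Let $E_k$ be the largest value of $|v(s,x)-v(s,\phi(x))|$ when $x$ has at most $k$ coordinates outside $Y$. Then $E_1\le\beta$. Given $x$ with $k\ge2$ such coordinates, take $i$ and $y$ from (∗), and consider the sequence

$$(x^i,x^{-i}),\quad (y,x^{-i}),\quad (y,\phi(x^{-i})),\quad (x^i,\phi(x^{-i})),\quad (\phi^i(x^i),\phi(x^{-i})).$$

At any state, consecutive values differ by at most β, $E_{k-1}$, β and β, respectively. So $E_k\le E_{k-1}+3\beta$, and $E_n\le(3n-2)\beta$. Composing optimal maps $f^i$ with $\phi^i$ bounds the loss. □

## 4. LIMITS OF PRUNING IN TEAMS

We now show that Theorem 1 has no analogue for two agents. The results extend to more agents by adding agents with a single action.

### 4.1 A Small Example

Take an even integer $M$ with $2\le M\le1/\beta$, and a path $z_0,\dots,z_M$ with edges $e_j=\{z_{j-1},z_j\}$. The even vertices are the actions of agent 1, and the odd vertices are those of agent 2. In state $j\in\{1,\dots,M\}$, playing the edge $e_l$ earns $1-\beta|j-l|$, and playing a non-edge earns 0.

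**PROPOSITION 1.** *In this one-step problem, every pairwise β-reduced subfamily loses at least $\min\{1/M,\ \beta M/4\}$.*

PROOF. Such a subfamily cannot contain three consecutive vertices. Otherwise, let $z_j$ begin a maximal run of at least three survivors. Its only surviving neighbour is $z_{j+1}$, so it is β-dominated by $z_{j+2}$.

Draw the state $j$ uniformly, and tell each agent its own endpoint of $e_j$. The full family has value 1. A pair of maps into the subfamily sends the vertices of the path to survivors. If some edge is sent to a non-edge, the loss is at least $1/M$. If not, the image is connected, so it is a single edge $e_l$. The loss is then $\frac{\beta}{M}\sum_j|j-l|\ge\beta M/4$. □

By Lemma 1, removing dominated nodes one at a time loses at most β per node. For small β, the worst-case loss of the best β-reduced family is therefore linear in the number of nodes. Taking $M\approx2/\sqrt\beta$ gives a loss of about $\sqrt\beta/2$.

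This loss still vanishes with β. To obtain one that does not, we need a problem that cannot be cut cheaply into small pieces, as a path can.

### 4.2 The Construction

Each agent will receive a signal, and the team earns 1 if both agents play their signals. Actions have $r$ coordinates, called levels, and each level supplies domination relations. Those of level 1 force any reduced family to be sparse. Sparsity removes enough tests to activate those of level 2, which force the family to be much sparser, and so on. After level $r$, so few actions remain that most signals have no useful substitute.

The domination relations come from the following digraphs.

**LEMMA 2.** *Let Λ be a finite nonempty set, $r\ge1$ an integer, and $\rho\in(0,1]$. There is a loopless digraph $F$ on a finite set $V$, with arcs labelled by Λ, such that:*

*(i) for any $u,w\in V$, there is at most one directed walk of length at most $r$ from $u$ to $w$;*

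*(ii) for every $U\subseteq V$ with $|U|\ge\rho|V|$ and every map $\lambda:U\to\Lambda$, some arc $u\to w$ with $u,w\in U$ has label $\lambda(u)$.*

*Moreover, $|V|\le(2|\Lambda|/\rho)^{O(r)}$.*

PROOF. Put $c=6\rho^{-2}\ln(|\Lambda|+1)$ and $M=\lceil4(4|\Lambda|c)^{2r}\rceil$. Take $2M$ vertices. For each ordered pair of distinct vertices and each label, include that labelled arc independently with probability $c/M$.

Fix $U$ with $|U|\ge\rho M\ge2$, and fix $\lambda:U\to\Lambda$. There are $|U|(|U|-1)\ge\rho^2M^2/2$ potential arcs of the kind required in (ii). The probability that none is present is at most

$$e^{-c\rho^2M/2}=(|\Lambda|+1)^{-3M}.$$

There are at most $(|\Lambda|+1)^{2M}$ pairs $(U,\lambda)$, so the probability that any of them fails is at most $2^{-M}$.

Now ignore directions and labels. In the resulting multigraph, the expected number of cycles of length between 2 and $2r$ is at most

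$$\sum_{t=2}^{2r}(2M)^t\,(2|\Lambda|c/M)^t\le2(4|\Lambda|c)^{2r}\le M/2.$$

With probability at least $1/2$, there are at most $M$ such cycles. Choose an outcome in which this holds and no pair $(U,\lambda)$ fails. Delete exactly $M$ vertices, including one from each such cycle. The remaining $M$ vertices satisfy (ii).

For (i), two directed walks of length at most $r$ use at most $2r$ arcs in total, so their union is a forest. Neither walk traverses the same arc twice in succession. In a forest, such a walk is determined by its endpoints. □

#### 4.2.1 Actions

Fix $\beta,\varepsilon\in(0,1)$, and set

$$r=\lceil2/\beta\rceil,\qquad D=\lceil15r/\varepsilon\rceil.$$

The elements of $\{1,\dots,D\}$ are called *colours*. Let Λ consist of all sets of at most seven colours.

Put $q_0=1$. For $\ell=1,\dots,r$ in turn, define

$$\sigma_{\ell-1}=\frac1{21\,rD^2q_{\ell-1}^4},\qquad \rho_\ell=\frac{\sigma_{\ell-1}}{4q_{\ell-1}},$$

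let $F_\ell$ be a digraph given by Lemma 2 for $(\Lambda,r,\rho_\ell)$, with vertex set $V_\ell$, and put $q_\ell=q_{\ell-1}|V_\ell|$.

The action sets $X^1$ and $X^2$ are disjoint copies of $V_1\times\dots\times V_r$. Each has $m=q_r$ elements. A *$j$-block* is a maximal set of actions of one agent that agree in coordinates $j+1,\dots,r$. It has $q_j$ elements.

#### 4.2.2 States and Signals

Given bijections $\pi_1,\dots,\pi_D:X^1\to X^2$, an *edge of colour $k$* is a triple $(a,b,k)$ with $b=\pi_k(a)$. A collection of blocks, which may include blocks of both agents, *spans* an edge if its union contains both ends.

**LEMMA 3.** *The bijections can be chosen so that, for $0\le j<r$ and $1\le t\le\sigma_jm$, every collection of $t$ $j$-blocks spans fewer than $2t$ edges.*

PROOF. Choose the bijections independently and uniformly. Fix $j$ and $t$, and write $q=q_j$. There are at most $(2em/t)^t$ collections. Each contains at most $tq$ actions of either agent. So there are at most $\binom{tqD}{2t}\le(eqD/2)^{2t}$ ways to select $2t$ pairs $(a,k)$ with $a\in X^1$ in the collection. The probability that all the selected $\pi_k(a)$ also lie in the collection is at most $(tq/m)^{2t}$. The probability of failure for this $j$ and $t$ is thus at most

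$$\left(\frac{e^3q^4D^2t}{2m}\right)^t\le\left(\frac{e^3}{42r}\right)^t<(2r)^{-t}.$$

Summing over $t\ge1$ and the $r$ values of $j$ gives less than 1. □

Fix such bijections. The states are the $Dm$ edges. Under the distribution $\mu^*$, the state $(a,b,k)$ is uniform, agent 1 observes $a$, and agent 2 observes $b$. Because each $\pi_k$ is a bijection, each signal taken alone is uniform and independent of $k$.

#### 4.2.3 Rewards

For actions $a$ and $x$ of the same agent, we define three quantities.

- The *length* $L(a,x)$ is the sum over ℓ of the directed distance from $a_\ell$ to $x_\ell$ in $F_\ell$. It may be infinite.
- The *height* $H(a,x)$ is the largest ℓ with $a_\ell\ne x_\ell$, or 0 if $a=x$. Thus $H(a,x)\le j$ exactly when $a$ and $x$ share a $j$-block.
- The *colour set* $C(a,x)$ is empty if $L(a,x)>r$. Otherwise it is the union of the labels on the shortest walks from $a_\ell$ to $x_\ell$, over all ℓ. These walks are unique by Lemma 2(i).

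In all cases, $|C(a,x)|\le7r$.

In state $s=(a,b,k)$, the joint action $(x,y)$ incurs the penalty

$$P(s,x,y)=\begin{cases}0&\text{if }k\in C(a,x)\cup C(b,y),\\ \max\{H(a,x),H(b,y)\}&\text{otherwise,}\end{cases}$$

and earns the reward

$$R(s,x,y)=\max\Big\{0,\ 1-\frac{L(a,x)+L(b,y)+P(s,x,y)}{r}\Big\}.$$

Playing $(x,y)=(a,b)$ earns 1, so $\mathrm{val}(X,\mu^*)=1$.

### 4.3 Theoretical Analysis

A *level-ℓ step* from $x$ to $x'$ changes only coordinate ℓ, along an arc of $F_\ell$, and carries the label of that arc. We first identify when a step costs little.

**LEMMA 4.** *Let $x\to x'$ be a level-ℓ step with label λ, and let $y$ be an action of the other agent. Suppose that either $\ell=1$, or λ contains the colour of every edge between the $(\ell-2)$-block of $x$ and the $(\ell-2)$-block of $y$. Then, against $y$ and in every state, replacing $x$ by $x'$ lowers the reward by at most β.*

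PROOF. The definitions are symmetric in the agents, so let $x\in X^1$. Fix $s=(a,b,k)$. We may assume $R(s,x,y)>0$, so that $L(a,x)\le r-1$.

Append the arc of the step to the shortest walk from $a_\ell$ to $x_\ell$. The result has length at most $r$, so by Lemma 2(i) it is the shortest walk from $a_\ell$ to $x'_\ell$. Hence

$$L(a,x')=L(a,x)+1\le r,\qquad C(a,x')=C(a,x)\cup\lambda.$$

We claim that the penalty rises by at most 1. If $k\in C(a,x')\cup C(b,y)$, the new penalty is 0. Otherwise $k\notin\lambda$, and the old penalty equals $h=\max\{H(a,x),H(b,y)\}$.

In the latter case, suppose $h\le\ell-2$. Then $\ell\ge2$, and $s$ is an edge between the $(\ell-2)$-blocks of $x$ and $y$. The hypothesis gives $k\in\lambda$, a contradiction. So $h\ge\ell-1$, and the new penalty is at most $\max\{h,\ell\}\le h+1$.

The reward therefore falls by at most $2/r\le\beta$. □

We can now show that the levels force sparsity one after another.

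**LEMMA 5.** *If $Y\subseteq X$ is pairwise β-reduced, then $|Y^1|+|Y^2|\le\sigma_{r-1}m$.*

PROOF. Put $N=|Y^1|+|Y^2|$. We prove $N\le\sigma_{\ell-1}m$ for $\ell=1,\dots,r$ by induction. Call the elements of $Y^1\cup Y^2$ *survivors*, and call a block *occupied* if it contains one.

At stage ℓ we declare some survivors *exposed* and give each a label $\lambda(x)$. For $\ell=1$, all survivors are exposed and $\lambda(x)=\emptyset$. For $\ell\ge2$, a survivor $x$ is exposed if at most seven edges join its $(\ell-2)$-block to occupied $(\ell-2)$-blocks. Its label $\lambda(x)\in\Lambda$ is the set of colours of those edges.

*Many survivors are exposed.* Let $\ell\ge2$, and let $t$ be the number of occupied $(\ell-2)$-blocks. By the induction hypothesis,

$$N/q_{\ell-2}\le t\le N\le\sigma_{\ell-2}m.$$

By Lemma 3, these blocks span fewer than $2t$ edges. Each edge meets two blocks, so fewer than $t/2$ of the blocks meet eight or more of these edges. Each remaining occupied block contains an exposed survivor. Thus at least $N/(2q_{\ell-1})$ survivors are exposed. This bound also holds for $\ell=1$.

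*Few survivors can be exposed.* Partition $X^1\cup X^2$ into *lines*, each consisting of the actions of one agent that agree outside coordinate ℓ. Each line is a copy of $V_\ell$. Suppose a line contains at least $\rho_\ell|V_\ell|$ exposed survivors. By Lemma 2(ii), there is a level-ℓ step $x\to x'$ between two of them with label $\lambda(x)$.

By the choice of $\lambda(x)$, Lemma 4 applies to this step and every survivor $y$ of the other agent. So $x'$ β-dominates $x$ on the tests of $Y$, contrary to assumption. Every line therefore contains fewer than $\rho_\ell|V_\ell|$ exposed survivors, and there are at most $2\rho_\ell m$ in total.

Combining the two bounds gives $N\le4q_{\ell-1}\rho_\ell m=\sigma_{\ell-1}m$. □

**THEOREM 3.** *Let $\beta,\varepsilon,\gamma\in(0,1)$.*

*(a) There are a two-agent one-step problem with rewards in $[0,1]$ and a distribution $\mu^*$ such that $\mathrm{val}(X,\mu^*)=1$, while $\mathrm{val}(Y,\mu^*)\le\varepsilon$ for every pairwise β-reduced $Y\subseteq X$.*

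*(b) There is a two-agent DEC-POMDP with discount γ, rewards in $[0,1]$ and optimal value $\gamma^2$, in which every deterministic joint-policy graph whose nodes form a pairwise β-reduced family has value at most $\varepsilon\gamma^2$.*

*Both statements hold, in particular, for β-reduced families.*

PROOF. For (a), use the problem above. Let $Y$ be pairwise β-reduced, and fix maps $f:X^1\to Y^1$ and $g:X^2\to Y^2$ from signals to actions. For a uniform state $(a,b,k)$, consider three events:

1. The $(r-1)$-block of $a$ is occupied.
2. $k\in C(a,f(a))$.
3. $k\in C(b,g(b))$.

If none occurs, then $H(a,f(a))=r$, the penalty is $r$, and the reward is 0. By Lemma 5, the first event has probability at most $q_{r-1}\sigma_{r-1}\le1/D$. Since $k$ is independent of $a$, the second has probability at most $7r/D$. The same holds for the third. The expected reward is therefore at most $(14r+1)/D\le\varepsilon$.

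For (b), give agent $i$ the actions $X^i\cup\{\textit{wait}\}$. The states are an initial state, an absorbing state, and two copies $\bar s$ and $s$ of each edge. The transitions are as follows.

- If both agents wait in the initial state, the process moves to $\bar s$ for a uniform edge $s=(a,b,k)$. The agents observe $a$ and $b$, respectively.
- If both agents wait in $\bar s$, the process moves to $s$, and both observe *go*.
- In every other case, the process moves to the absorbing state, and both receive a null observation.

The joint action $(x,y)\in X^1\times X^2$ earns $R(s,x,y)$ in state $s$. All other rewards are 0. The optimal value is $\gamma^2$, obtained by waiting twice and then playing the signals.

Take a pairwise β-reduced joint-policy graph. Let $Y^i$ be the set of actions in $X^i$ that label a node of agent $i$. If either set is empty, the value is 0. Otherwise, observe that a node labelled $x\in X^1$ has value $R(s,x,y)$ at an edge state $s$ against a node labelled $y\in X^2$, and value 0 on every other test. The same holds with the agents exchanged.

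Domination between two distinct actions of $Y^i$ in the one-step problem would thus give domination between two nodes. So $Y$ is pairwise β-reduced. Reward can be earned only at the third step, after two joint waits, and each agent's action is then a function of its signal. By (a), the value is at most $\varepsilon\gamma^2$. □

The problem we have built is large. Lemma 2 gives $q_\ell\le(Dq_{\ell-1})^{O(r)}$, so $\log m\le r^{O(r)}\log D$. For fixed β the size is polynomial in $1/\varepsilon$, but our bound is doubly exponential in $\beta^{-1}\log(2/\beta)$.

### 4.4 Consequences for β-PI

The elimination procedure of [7] acts on *trios*, each consisting of an action, an observation and a successor node. The value of a joint trio at a state is the expected value of the successors, restricted to the event that the given observations occur. We read that procedure as testing each trio against the teammates' surviving trios, which is the reason for repeating it over the agents.

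Consider the DEC-POMDP of Theorem 3(b), with a current policy graph in which every action labels some node. Take a trio (*wait*, *go*, a node labelled $x$). It has value $R(s,x,y)$ at $\bar s$ against a trio (*wait*, *go*, a node labelled $y$), and value 0 on all other tests. When elimination stops, the labels in $X^1$ and $X^2$ of the surviving trios of this form are therefore pairwise β-reduced, unless one agent has none.

At the distribution reached after the first joint wait, the pruned backup then has value at most $\gamma\varepsilon$, whereas the exact backup has value γ. The gap is at least $\gamma(1-\varepsilon)$ under every order of elimination. The proof of Theorem 1 in [7] bounds this gap by β, so that step fails. Corollary 1 gives a valid bound of the same form, at the price of stopping before the family is reduced.

## 5. CONCLUSION

We have determined when approximate pruning can be carried to completion with a small loss. One agent can remove all β-dominated nodes at a loss of at most 4β, and $n$ agents can remove all near-duplicates at a loss of at most $(3n-2)\beta$. For two agents, there are problems in which every policy graph that earns a non-negligible share of the optimal value contains a β-dominated node. An error-bounded algorithm must sometimes keep such nodes.

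These are worst-case results, and we have not measured the effect on benchmarks. Three questions remain. The best one-agent constant lies between 2 and 4. We do not know the smallest problem that forces a constant loss, though Proposition 1 forces a loss of order $\sqrt\beta$ with only $O(1/\sqrt\beta)$ actions. Finally, our lower bound concerns deterministic nodes, and does not cover procedures that create new nodes with randomized actions, as stochastic controllers allow [2, 8].
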